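\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}
\title{A necessary and sufficient condition for posterior propriety in generalized exponential models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{center}
{\small\bf Abstract}
\end{center}
\begin{center}
\begin{minipage}{145mm}
{\small We determine exactly when the generalized exponential model has a proper posterior under an arbitrary prior on the shape $\alpha$ and a power prior on the rate. The result holds for every log-linear regression design with an intercept and for every mixture of exact, left-, right- and interval-censored observations. It follows from matching upper and lower bounds on the integrated likelihood of $\alpha$. The tail of this function has order $\alpha^{-\rho}(\ln\alpha)^{\kappa}$, where $\rho$ is the value of a convex program built from the data and $\kappa$ is computed from the dimensions of two cones. We also obtain exact conditions for posterior moments and a parametrization in which the ratio-of-uniforms method applies. Worked examples and a ball bearing data set illustrate the criterion.}
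\end{minipage}
\end{center}

\section{Introduction}

The generalized exponential (GE) distribution with shape $\alpha>0$ and rate $\lambda>0$, written $\mathrm{GE}(\alpha,\lambda)$, has distribution function and density
\begin{align}
F(x;\alpha,\lambda)=\left(1-e^{-\lambda x}\right)^{\alpha},\qquad
f(x;\alpha,\lambda)=\alpha\lambda\left(1-e^{-\lambda x}\right)^{\alpha-1}e^{-\lambda x},\qquad x>0. \label{eq:ge}
\end{align}

The model is due to \citet{gupta1999}. Bayesian analyses with informative priors were given by \citet{raqab2005} and \citet{kundu2008}, and \citet{dey2023} studied a regression version with a log-linear rate and proper priors. Among objective analyses, \citet{moala2012} used Jeffreys and reference priors and found that the maximal data information prior gives an improper posterior, while \citet{kang2021} developed reference and matching priors for a GE stress--strength model.

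The work closest to ours is that of \citet{li2023}. Their main theorem states that, for a complete sample of size $n>a-1$, the prior $\alpha^{-a}\lambda^{-b}$ gives a proper posterior if $a\ge1$ and $b\le1$. This condition leaves out the uniform and joint Jeffreys priors, and it does not decide whether $\alpha$ has a posterior mean under the independence Jeffreys prior $1/(\alpha\lambda)$. Nor does it allow censoring or covariates. For other lifetime families, \citet{ramos2020} gave necessary and sufficient conditions for a right-censored Weibull sample, \citet{ramos2023} related propriety to the power-law behavior of the prior in the generalized gamma family, and \citet{rubio2017} gave sufficient conditions for censored regression with two-piece errors. We know of no characterization for the GE model.

In this paper, we give such a characterization. In the setting of \citet{li2023}, with $x_{(1)}=\min_i x_i$, it says that the posterior is proper if and only if
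\begin{align}
b\le 1\qquad\text{and}\qquad n+1-\frac{\sum_{i=1}^n x_i}{x_{(1)}}<a<n+1-\ind\{b=1\}. \label{eq:iid}
\end{align}
Our main theorem goes well beyond this case: it allows any prior on $\alpha$, any covariates and any combination of left, right and interval censoring, with no rank or general position assumption. In this generality $\alpha$ no longer has a gamma conditional distribution, so we integrate out the other parameters and find the exact order of the result for all $\alpha$.

Section \ref{sec:main} states the main theorem and its consequences. Section \ref{sec:rou} applies the same estimates to posterior sampling. Section \ref{sec:ex} contains examples, and Section \ref{sec:data} treats a real data set. Section \ref{sec:con} closes with some remarks, and the proofs are collected in the Appendix.

\section{Bayesian estimation}\label{sec:main}

Let $X_i\sim\mathrm{GE}(\alpha,\lambda_i)$, $i=1,\dots,n$, be independent, with
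\[
\lambda_i=\lambda e^{z_i'\beta}=e^{w_i'\theta},\qquad w_i=(1,z_i')'\in\R^p,\qquad \theta=(\ln\lambda,\beta')'\in\R^p .
\]
The case $p=1$ is the model without covariates. With $e_1=(1,0,\dots,0)'$ we have $w_i'e_1=1$ for all $i$. Each observation is either exact, in which case we put $l_i=u_i=x_i\in(0,\infty)$, or is noninformatively censored to an interval $(l_i,u_i]$, where $0\le l_i<u_i\le\infty$ and at least one endpoint lies in $(0,\infty)$. Its likelihood factor is $g_i(\alpha,w_i'\theta)$, where
\[
g_i(\alpha,\eta)=\begin{cases} f(x_i;\alpha,e^\eta), & l_i=u_i,\\ F(u_i;\alpha,e^\eta)-F(l_i;\alpha,e^\eta), & l_i<u_i.\end{cases}
\]
We denote the data by $\bm X$ and put
\[
A=\{i:l_i>0\},\qquad B=\{i:u_i<\infty\},\qquad n_0=|\{i:l_i=u_i\}|,\qquad n_1=|A\cap B|.
\]
Thus $A\setminus B$ indexes the right-censored observations and $B\setminus A$ the left-censored ones.

We consider the priors
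\begin{align}
\Pi(\mathrm{d}\alpha)\,e^{v'\theta}\dd\theta, \label{eq:prior}
\end{align}
where $\Pi$ is any nonzero $\sigma$-finite measure on $(0,\infty)$ and $v=(v_1,\dots,v_p)'\in\R^p$. Taking $\Pi(\mathrm{d}\alpha)=\alpha^{-a}\dd\alpha$ and $v=(1-b)e_1$ gives
\begin{align}
\pi(\alpha,\lambda,\beta)\propto\alpha^{-a}\lambda^{-b},\qquad a,b\in\R, \label{eq:power}
\end{align}
which for $p=1$ is the family of \citet{li2023}. The posterior under \eqref{eq:prior} is proper exactly when $\int m(\alpha)\,\Pi(\mathrm{d}\alpha)<\infty$, where
\[
m(\alpha)=\int_{\R^p}q(\alpha,\theta)\dd\theta,\qquad q(\alpha,\theta)=e^{v'\theta}\prod_{i=1}^n g_i(\alpha,w_i'\theta).
\]
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The symbol $\asymp$ means that each side is at most a constant times the other. Constants may depend on the data and on $v$, but not on $\alpha$ or $\theta$.

The behavior of $m$ at the lower end of its range is described by linear inequalities. Let
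\[
C=\{d\in\R^p: w_i'd\le0 \text{ for all } i\in A\},\qquad h(d)=\sum_{i\in B}(w_i'd)_-,
\]
and, with $\inf\emptyset=\infty$,
\begin{align}
\alpha_0=\inf\left\{\alpha>0:\ \alpha h(d)>v'd\ \text{ for all } d\in C\setminus\{0\}\right\}. \label{eq:alpha0}
\end{align}
When $\alpha_0<\infty$, define
\begin{align*}
D&=\{d\in C:\alpha_0h(d)\le v'd\}, & k&=\dim D,\\
J&=\{i\in A\setminus B: w_i'd=0\text{ for all }d\in D\}, & N&=n_1+|J|.
\end{align*}
Here $D$ is a polyhedral cone, and the dimension of a cone is that of its linear span.

The behavior of $m$ at infinity is described by the convex program
\begin{align}
\rho=\min_{\phi\in P}\Phi(\phi),\qquad \Phi(\phi)=\sum_{i\in A}\left(l_ie^{w_i'\phi}-1\right)_+,\qquad P=\left\{\phi: u_ie^{w_i'\phi}\ge1 \text{ for all } i\in B\right\}. \label{eq:rho}
\end{align}
The minimum is attained by Lemma \ref{lem:laplace}. Fix any minimizer $\phi^*$, put $\mu_i=l_ie^{w_i'\phi^*}$, and let
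\[
A_+=\{i:\mu_i>1\},\qquad A_0=\{i:\mu_i=1\},\qquad B_0=\{i\in B:u_ie^{w_i'\phi^*}=1\}.
\]
The tangent cone of $P$ and the directional derivative of $\Phi$ at $\phi^*$ are
\[
T=\{d:w_i'd\ge0\text{ for all } i\in B_0\},\qquad \dot\Phi(d)=\sum_{i\in A_+}\mu_iw_i'd+\sum_{i\in A_0}(w_i'd)_+ .
\]
We need the two subcones
\[
T_0=\{d\in T: w_i'd=0\text{ for } i\in A_+,\ w_i'd\le0\text{ for } i\in A_0\}\ \subset\ T_1=\{d\in T:\dot\Phi(d)\le0\}.
\]
The first consists of the directions in which $\Phi$ stays minimal near $\phi^*$. The second is the critical cone of optimization theory \citep{bonnans2000}. Finally, put
\begin{align}
k_0=\dim T_0,\qquad k_1=\dim T_1,\qquad \kappa=n_0+v_1-p+\frac{k_0+k_1}{2}. \label{eq:kappa}
\end{align}

\begin{theorem}\label{thm:main}
For every data set and every $v\in\R^p$, the following statements hold.
\begin{itemize}
\item[(i)] $m(\alpha)=\infty$ for every $\alpha\in(0,\infty)$ with $\alpha\le\alpha_0$.
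\item[(ii)] If $\alpha_0<\infty$, then
\[
m(\alpha)\asymp\begin{cases}\alpha^{N}(\alpha-\alpha_0)^{-k}, & \alpha_0<\alpha\le\alpha_0+2,\\[2pt] \alpha^{-\rho}(\ln\alpha)^{\kappa}, & \alpha>\alpha_0+2.\end{cases}
\]
\item[(iii)] The posterior under \eqref{eq:prior} is proper if and only if $\alpha_0<\infty$, $\Pi((0,\alpha_0])=0$, and
\[
\int_{(\alpha_0,\alpha_0+2]}\frac{\alpha^{N}}{(\alpha-\alpha_0)^{k}}\,\Pi(\mathrm{d}\alpha)+\int_{(\alpha_0+2,\infty)}\frac{(\ln\alpha)^{\kappa}}{\alpha^{\rho}}\,\Pi(\mathrm{d}\alpha)<\infty .
\]
\end{itemize}
\end{theorem}

Part (ii) shows that, when $\alpha_0<\infty$, the value of $\kappa$ does not depend on the choice of $\phi^*$. To interpret $\rho$, note that $\lambda_iX_i-\ln\alpha$ is approximately Gumbel for large $\alpha$. The very thin left tail of the Gumbel law imposes the constraints in \eqref{eq:rho}, and its exponential right tail produces the cost $\Phi$. For $p=1$ and $B\neq\emptyset$ the function $\Phi$ is nondecreasing, so
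\begin{align}
\rho=\sum_{i=1}^n\left(\frac{l_i}{\min_j u_j}-1\right)_+ . \label{eq:rho1}
\end{align}

We next specialize to power priors. We say that the data \emph{overlap} if no $d\ne0$ satisfies both $w_i'd\le0$ for all $i\in A$ and $w_i'd\ge0$ for all $i\in B$. Conditions of this type are familiar from the existence of maximum likelihood estimates \citep{silvapulle1986} and from flat-prior binary regression \citep{chen2001}.

\begin{corollary}\label{cor:power}
The posterior under \eqref{eq:power} is proper if and only if
\[
\text{(a)}\ \ \alpha_0=0\text{ and }a<N-k+1,\qquad\text{and}\qquad \text{(b)}\ \ a>1-\rho,\text{ or else } a=1-\rho\text{ and }\kappa<-1 .
\]
If $b>1$, then (a) fails. If $b=1$, then (a) holds exactly when the data overlap and $a<n_1-p+1$.
\end{corollary}

\begin{corollary}\label{cor:iid}
For a complete sample without covariates,
\[
\alpha_0=\frac{(b-1)_+}{n},\quad N=n,\quad k=\ind\{b\ge1\},\quad \rho=\frac{\sum_i x_i}{x_{(1)}}-n,\quad \kappa=n-b,
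\]
and the posterior under \eqref{eq:power} is proper if and only if \eqref{eq:iid} holds. In that case, for real $s$ and $t$, the moment $E(\alpha^s\lambda^t\mid\bm X)$ is finite if and only if \eqref{eq:iid} holds with $(a-s,b-t)$ in place of $(a,b)$.
\end{corollary}

Compared with Theorem 2.1 of \citet{li2023}, Corollary \ref{cor:iid} adds the range $1-\rho<a<1$ and shows that nothing more can be added. Their proof uses two hypotheses that are not repeated in their statement: the observations are not all equal, and $n>a$ when $b=1$. By \eqref{eq:iid}, the first cannot be dropped when $a=1$, and the second can never be dropped.

In practice a prior is chosen before the data are seen. The next result identifies all the shape priors that work with probability one. Let $W$ be the matrix with rows $w_i'$.

\begin{corollary}\label{cor:ae}
Suppose that there is no censoring, $W$ has rank $p<n$, and $v=0$. The posterior under \eqref{eq:prior} is proper for almost every sample if and only if
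\begin{align}
\int_{(0,1]}\alpha^{n-p}\,\Pi(\mathrm{d}\alpha)<\infty\qquad\text{and}\qquad\int_{(1,\infty)}\alpha^{-\epsilon}\,\Pi(\mathrm{d}\alpha)<\infty\quad\text{for all }\epsilon>0. \label{eq:ae}
\end{align}
It is then proper whenever $(\ln x_1,\dots,\ln x_n)'$ lies outside the column space of $W$. Both the prior $1/(\alpha\lambda)$ and the joint Jeffreys prior are of this form and satisfy \eqref{eq:ae}.
\end{corollary}

Multiplying \eqref{eq:prior} by $\alpha^se^{\gamma'\theta}$ gives another prior of the same form. Theorem \ref{thm:main} therefore decides the existence of all joint power moments of $\alpha$ and the rates. Moments of the regression coefficients are covered by the following result.

\begin{theorem}\label{thm:mom}
Let $\alpha_0<\infty$, $\gamma\in\R^p$ and $s>0$. Put $s_0=s\ind\{\gamma'd\ne0\text{ for some }d\in D\}$ and $s_1=s\ind\{\gamma_1\neq0\}$. Then, with constants that also depend on $\gamma$ and $s$,
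\[
1+E\left(|\gamma'\theta|^s\mid\alpha,\bm X\right)\asymp\begin{cases}(\alpha-\alpha_0)^{-s_0}, & \alpha_0<\alpha\le\alpha_0+2,\\[2pt] \{\ln(1+\ln\alpha)\}^{s_1}, & \alpha>\alpha_0+2.\end{cases}
\]
In particular, if $b=1$, $\gamma\ne0$ and the posterior under \eqref{eq:power} is proper, then $E(|\gamma'\theta|^s\mid\bm X)<\infty$ if and only if $s<n_1-p+1-a$.
\end{theorem}

\section{The generalized ratio-of-uniforms method}\label{sec:rou}

Let $\tilde\pi$ be a positive integrable function on $\R^j$ and let $r>0$. \citet{wakefield1991} showed that if $(U,V)$ is uniform on
\begin{align}
\left\{(U,V)\in\R\times\R^j:\ 0<U\le\tilde\pi(V/U^r)^{1/(rj+1)}\right\}, \label{eq:region}
\end{align}
then $V/U^r$ has density proportional to $\tilde\pi$. The region can be sampled by rejection from a rectangle when $\tilde\pi(\xi)$ and $\|\xi\|\,\tilde\pi(\xi)^{r/(rj+1)}$ are both bounded.

\citet{li2023} applied this method to the explicit marginal density of $\lambda$, or of $\ln\lambda$. With censoring and covariates we apply it to the joint posterior. Theorem \ref{thm:mom} shows that $\theta$ can have heavy tails, so we first change variables. Write $\theta=\theta_\parallel+\theta_\perp$, where $\theta_\parallel$ is the orthogonal projection of $\theta$ on $\spn D$, and put
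\[
\xi=(\ln\alpha,\zeta),\qquad \zeta=\theta_\perp+\min(1,\alpha)\,\theta_\parallel .
\]
When $b=1$ this is simply $\zeta=\min(1,\alpha)\theta$.

\begin{theorem}\label{thm:rou}
Consider the prior \eqref{eq:power} with $\alpha_0=0$ and $1-\rho<a<N-k+1$. The posterior kernel of $\xi$, namely $\tilde\pi(\xi)=\alpha^{1-a}\min(1,\alpha)^{-k}q(\alpha,\theta)$, satisfies $\tilde\pi(\xi)\le Ke^{-c\|\xi\|}$ for some $K,c>0$. Consequently, the region \eqref{eq:region} with $j=p+1$ is bounded for every $r>0$.
\end{theorem}

Independent posterior draws can thus be generated in every proper case of Corollary \ref{cor:power} with $a\neq1-\rho$. We make no claim about the acceptance rate, which can be small when $p$ is large.

\section{Illustrative examples}\label{sec:ex}

The following examples use the prior \eqref{eq:power}. The last two show that the logarithmic factor in Theorem \ref{thm:main} can decide propriety.

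\begin{itemize}
\item[(i)] \emph{An infinite posterior mean.} For a complete sample without covariates that has two distinct values, take $a=b=1$. Corollary \ref{cor:iid} gives $E(\alpha^s\mid\bm X)<\infty$ exactly for $1-n<s<\rho$. Hence, for every $n\ge2$, the posterior mean of $\alpha$ is infinite with positive sampling probability. The uniform prior $a=b=0$ gives an improper posterior on the same event $\rho\le1$. The sample $100,101,\dots,109$, with $\rho=0.45$, is an instance.

\item[(ii)] \emph{Propriety with $\rho=0$.} Take $a=b=1$ and two groups, $z=0$ and $z=1$, each with one failure in $(1,2]$ and one in $(2,3]$. The data overlap and $n_1=4>p=2$. At $\phi^*=(-\ln2,0)'$ we find $\rho=0$ and $T_0=T_1=\{0\}$. Thus $\kappa=-2$ and the posterior is proper. For either group alone, with $p=1$, we have $\rho=0$ and $\kappa=-1$, and the posterior is improper.

\item[(iii)] \emph{A half-integer threshold.} Take one failure in $(1/2,1]$ at $z=0$ and one failure in $(2,4]$ at each of $z=\pm1$. On $P$ we have $\phi_1\ge0$ and $\Phi(\phi)\ge4e^{\phi_1}\cosh\phi_2-2$, so $\phi^*=0$ and $\rho=2$. Here $T=\{d_1\ge0\}$ and $\dot\Phi(d)=4d_1$, which gives $k_0=0$, $k_1=1$ and $\kappa=-b-1/2$. Since $C=\{d_1\le-|d_2|\}$, we have $\alpha_0=0$ and $N-k\ge1$ for every $b\le1$. The prior $\alpha\lambda^{-b}$ therefore gives a proper posterior if and only if $1/2<b\le1$.
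\end{itemize}

\section{A real-data application}\label{sec:data}

\citet{li2023} analyzed the 23 ball bearing lifetimes reported by \citet{lawless1982}. In millions of revolutions, the values they list sum to $1661.08$, and those below $50$ are
\[
17.88,\quad 28.92,\quad 33.00,\quad 41.52,\quad 42.12,\quad 45.60,\quad 48.40 .
\]
Table \ref{tab:data} gives all the priors \eqref{eq:power} with a proper posterior, both for the full data and for the data that would have been recorded had the test been stopped early. The entries follow from \eqref{eq:rho1} and Corollary \ref{cor:power}. For $b\le1$ we have $\kappa=n_1-b\ge0$, and for $b<1$ we have $D=\{0\}$ and $N=23$.

\begin{table}[htbp]
\centering
\caption{Values of $a$ that give a proper posterior, with $\rho$ rounded to two decimals. No value does when $b>1$.}
\label{tab:data}
\medskip
\begin{tabular}{ccccc}\hline
Stopping time & Failures & $\rho$ & $b=1$ & $b<1$\\ \hline
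20 & 1 & 2.61 & $-1.61<a<1$ & $-1.61<a<24$\\
30 & 2 & 14.85 & $-13.85<a<2$ & $-13.85<a<24$\\
50 & 7 & 36.14 & $-35.14<a<7$ & $-35.14<a<24$\\
none & 23 & 69.90 & $-68.90<a<23$ & $-68.90<a<24$\\ \hline
\end{tabular}
\end{table}

For the full data and $a=b=1$, both $\alpha$ and $\lambda$ have finite posterior means and variances, whereas $E(1/\lambda\mid\bm X)=\infty$. If the test is stopped at $30$, the posterior is still proper but $\ln\lambda$ has no mean. If it is stopped at $20$, the prior $1/(\alpha\lambda)$ fails, although the uniform prior remains valid.

\section{Concluding remarks}\label{sec:con}

We have found the exact order of the integrated likelihood of the GE shape parameter, and with it necessary and sufficient conditions for posterior propriety and for posterior moments. The lower end of the range of $\alpha$ is governed by the design, the censoring types and $v$. The upper end is governed by the observed values, through the program \eqref{eq:rho}. The propriety criterion carries over to any prior bounded above and below by positive multiples of \eqref{eq:prior}. After a power transformation of the data, it also covers the exponentiated Weibull model with known Weibull exponent, including the Burr type X model. Left truncation, an unknown location parameter and covariates acting on $\alpha$ are not covered.

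\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The proof of Theorem \ref{thm:main} rests on four lemmas. The first two bound a single likelihood factor, the third is a classical error bound, and the fourth estimates a Laplace integral. The letters $c$ and $K$ denote positive constants that may change from line to line. We write
\[
G(y)=1-e^{-y},\qquad H(y)=-\ln G(y),
\]
and note that $H(y)\ge e^{-y}$ for $y>0$.

\begin{lemma}\label{lem:small}
Fix $\alpha_1,M,\eta_0\in(0,\infty)$. For $0<\alpha\le\alpha_1$ and all $\eta\in\R$,
\begin{align*}
g_i(\alpha,\eta)&\asymp e^{-\alpha\eta_-}, && i\in B\setminus A,\\
g_i(\alpha,\eta)&\le K\alpha\, e^{-\alpha\eta_--M\eta_+}, && i\in A\cap B,\\
g_i(\alpha,\eta)&\le K\min\{1,\alpha(1+\eta_-)\}\,e^{-M\eta_+}, && i\in A\setminus B.
\end{align*}
If in addition $\eta\le\eta_0$, then $g_i\ge c\alpha e^{-\alpha\eta_-}$ for $i\in A\cap B$, and $g_i\ge c\min\{1,\alpha(1+\eta_-)\}$ for $i\in A\setminus B$.
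\end{lemma}

\begin{proof}
Uniformly for $x$ in a compact subset of $(0,\infty)$, we have $G(xe^\eta)\asymp e^{-\eta_-}$. Since $\alpha$ is bounded,
\[
F(x;\alpha,e^\eta)\asymp e^{-\alpha\eta_-},\qquad f(x;\alpha,e^\eta)\asymp\alpha\exp\left(-\alpha\eta_-+\eta_+-xe^\eta\right).
\]
The first relation handles $B\setminus A$. The factor $\exp(\eta_+-xe^\eta)$ is at most $Ke^{-M\eta_+}$, and is at least $c$ for $\eta\le\eta_0$. This handles exact observations and, after integration over $x\in[l_i,u_i]$, the rest of $A\cap B$. For $i\in A\setminus B$,
\[
g_i=1-e^{-\alpha H(l_ie^\eta)}\asymp\min\{1,\alpha H(l_ie^\eta)\},\qquad H(l_ie^\eta)\asymp(1+\eta_-)\exp(-l_ie^\eta),
\]
because $H(y)\sim-\ln y$ as $y\to0$ and $H(y)\sim e^{-y}$ as $y\to\infty$. Both bounds follow on treating $\eta\le0$ and $\eta>0$ separately.
\end{proof}

\begin{lemma}\label{lem:large}
Fix $M>0$. Let $L=\ln\alpha$, $\varphi_i(t)=(l_ie^t-1)_+$ and $\iota_i=\ind\{l_i=u_i\}$. There is $\alpha_1$ such that, for all $\alpha\ge\alpha_1$ and $t\in\R$,
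\[
g_i(\alpha,\ln L+t)\le K\left[L\{1+\varphi_i(t)\}\right]^{\iota_i}\exp\left\{-L\varphi_i(t)-ML(t+\ln u_i)_-\right\},
\]
where $(t+\ln u_i)_-=0$ if $u_i=\infty$. If in addition $u_ie^t\ge1$, then
\[
g_i(\alpha,\ln L+t)\ge cL^{\iota_i}\exp\{-L\varphi_i(t)\}.
\]
\end{lemma}

\begin{proof}
Take $\alpha\ge2$. We first show that, for large $\alpha$ and all $s\in\R$,
\begin{align}
G(Le^s)^{\alpha-1}\le K\exp\{-(M+1)Ls_-\}. \label{eq:wall}
\end{align}
This is clear for $s\ge0$, so let $s=-\sigma<0$. If $\sigma\le1$, then $1-e^{-\sigma}\ge\sigma/2$, and
\[
(\alpha-1)H(Le^{-\sigma})\ge\tfrac12\exp\left(L-Le^{-\sigma}\right)\ge\tfrac12e^{L\sigma/2}\ge(M+1)L\sigma-K .
\]
If $\sigma\ge1$, the derivative of $H(Le^{-\sigma})$ in $\sigma$ is $y/(e^y-1)\ge e^{-y}\ge e^{-L/e}$, where $y=Le^{-\sigma}$. Also $H(L/e)\ge e^{-L/e}$. Hence $H(Le^{-\sigma})\ge\sigma e^{-L/e}$ and
\[
(\alpha-1)H(Le^{-\sigma})\ge\tfrac12\sigma e^{L(1-1/e)}\ge(M+1)L\sigma
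\]
for large $L$. This proves \eqref{eq:wall}.

For an exact observation, put $s=t+\ln x_i$. By \eqref{eq:ge},
\[
g_i=x_i^{-1}Le^s\exp\{-L(e^s-1)\}\,G(Le^s)^{\alpha-1}.
\]
For $s\ge0$ we have $e^s=1+\varphi_i(t)$, and the last factor lies between $(1-1/\alpha)^{\alpha-1}\ge e^{-1}$ and $1$. This gives both bounds. For $s<0$, the upper bound follows from \eqref{eq:wall} and $1-e^s\le s_-$.

For a censored observation, put $G_l=G(Ll_ie^t)$ and $G_u=G(Lu_ie^t)$, with $G(\infty)=1$. Then $g_i=G_u^\alpha\{1-(G_l/G_u)^\alpha\}$. By Bernoulli's inequality,
\[
g_i\le G_u^{\alpha}(1-G_l^\alpha)\le G_u^{\alpha-1}\min\left\{1,\alpha e^{-Ll_ie^t}\right\}=G_u^{\alpha-1}e^{-L\varphi_i(t)},
\]
and \eqref{eq:wall} gives the upper bound. Now let $u_ie^t\ge1$. Then $G_u^\alpha\ge(1-1/\alpha)^\alpha\ge1/4$. For large $L$ we also have $L(u_i-l_i)e^t\ge L(1-l_i/u_i)\ge\ln2$, so that
\[
G_l/G_u\le1-(G_u-G_l)\le1-\tfrac12e^{-Ll_ie^t}.
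\]
Therefore $g_i\ge\frac14\{1-\exp(-\frac12\alpha e^{-Ll_ie^t})\}\ge c\min\{1,\alpha e^{-Ll_ie^t}\}$, as required.
\end{proof}

Call a function on $\R^p$ \emph{polyhedral} if it is the maximum of finitely many linear forms. Nonnegative linear combinations of polyhedral functions are polyhedral. The next lemma is the homogeneous case of the theorem of \citet{hoffman1952}.

\begin{lemma}\label{lem:hoffman}
If $\omega$ is polyhedral, there is $K$ such that $\dist(d,\{\omega\le0\})\le K\omega(d)_+$ for all $d\in\R^p$.
\end{lemma}

The last lemma uses two standard devices: an exact penalty for the constraints \citep{zangwill1967}, and the comparison of a log-concave integral with the volume of one level set. For general results on Laplace integrals with non-isolated minima, see \citet{ievlev2026}; we do not use them. Put
\[
\Delta(\phi)=\sum_{i\in B}(w_i'\phi+\ln u_i)_-,\qquad M_*=\rho+n+1,\qquad \Psi=\Phi+M_*\Delta-\rho,\qquad \nu=p-\frac{k_0+k_1}{2}.
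\]

\begin{lemma}\label{lem:laplace}
The minimum in \eqref{eq:rho} is attained, and $\Psi\ge\Delta\ge0$ on $\R^p$. Moreover, the following hold uniformly in $L\ge1$.
\begin{itemize}
\item[(a)] For each fixed $c>0$, $\ \int_{\R^p}\exp\{-c\|\phi-\phi^*\|-L\Psi(\phi)/2\}\dd\phi\le KL^{-\nu}$.
\item[(b)] There is a set $\Gamma_L\subset P$ of volume at least $cL^{-\nu}$ on which $\|\phi-\phi^*\|\le1$ and $\Phi\le\rho+K/L$.
\end{itemize}
\end{lemma}

\begin{proof}
The polyhedron $P$ contains $te_1$ for large $t$. Consider the set of $s\in[0,\infty)^A$ for which some $\phi\in P$ satisfies $w_i'\phi+\ln l_i\le s_i$ for all $i\in A$. It is nonempty, and it is closed because it is a projection of a polyhedron. The coercive function $\sum_{i\in A}(e^{s_i}-1)$ attains its infimum on this set. That infimum is $\inf_P\Phi$, and a corresponding $\phi$ is a minimizer.

For any $\phi$ we have $\phi+\Delta(\phi)e_1\in P$. Since $\Phi(\phi)+n=\sum_{i=1}^n\max(l_ie^{w_i'\phi},1)$, it follows that $\rho+n\le e^{\Delta(\phi)}\{\Phi(\phi)+n\}$. Using $e^{-\Delta}\ge1-\Delta$ we obtain $\Phi\ge\rho-(\rho+n)\Delta$, that is, $\Psi\ge\Delta$.

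We now expand $\Psi$ near $\phi^*$. Let
\[
\Delta_0(d)=\sum_{i\in B_0}(w_i'd)_-,\qquad Q(d)=\sum_{i\in A_+}|w_i'd|+\sum_{i\in A_0}(w_i'd)_+,
\]
and define the polyhedral functions $\omega_0=Q+\Delta_0$ and $\omega_1=\dot\Phi+M_*\Delta_0$. Choose $\delta\in(0,1]$ so small that those of $w_i'\phi+\ln l_i$ $(i\in A)$ and $w_i'\phi+\ln u_i$ $(i\in B)$ which are nonzero at $\phi^*$ keep their sign within distance $\delta$ of $\phi^*$. For $\|d\|\le\delta$ we then have $\Delta(\phi^*+d)=\Delta_0(d)$ and, with $\chi(s)=e^s-1-s$,
\begin{align}
\Psi(\phi^*+d)=\omega_1(d)+R(d),\qquad R(d)=\sum_{i\in A_+}\mu_i\chi(w_i'd)+\sum_{i\in A_0}\chi\big((w_i'd)_+\big)\asymp Q(d)^2 . \label{eq:expand}
\end{align}
Apply $\Psi\ge\Delta$ at $\phi^*+td$, divide by $t$ and let $t\downarrow0$. This gives $\omega_1\ge\Delta_0\ge0$ on $\R^p$. Consequently $\{\omega_1\le0\}=T_1$, while $\{\omega_0\le0\}=T_0$ by definition.

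(a) For $j=1,2,\dots$, let $\Omega_j=\{d:\|d\|\le j\delta,\ \Psi(\phi^*+d)\le j/L\}$. On $\Omega_1$, \eqref{eq:expand} gives $\Delta_0\le\omega_1\le1/L$ and $Q\le KL^{-1/2}$. By Lemma \ref{lem:hoffman},
\[
\dist(d,\spn T_1)\le KL^{-1},\qquad \dist(d,\spn T_0)\le KL^{-1/2},\qquad d\in\Omega_1 .
\]
In orthonormal coordinates adapted to $\spn T_0\subset\spn T_1$, the set $\Omega_1$ thus lies in a box with $k_0$ sides of length $K$, $k_1-k_0$ sides of length $KL^{-1/2}$, and $p-k_1$ sides of length $KL^{-1}$. Its volume is at most $KL^{-\nu}$. Since $\Psi$ is convex and $\Psi(\phi^*)=0$, we have $\Omega_j\subset j\Omega_1$. The integrand is at most $1$, and it is at most $e^{-c'j}$ when $\phi-\phi^*\notin\Omega_j$, where $c'=\min(c\delta,1/2)$. The integral is therefore at most $KL^{-\nu}\sum_{j\ge1}j^pe^{-c'(j-1)}$.

(b) The cone $T$ spans $\R^p$ because $e_1$ is an interior point. We can therefore choose a basis $d^{(1)},\dots,d^{(p)}$ of vectors in $T$, each of norm $\delta/p$, whose first $k_0$ members lie in $T_0$ and whose first $k_1$ members lie in $T_1$. Let $\Gamma_L$ consist of the points $\phi^*+d$ with $d=\sum_jt_jd^{(j)}$ and
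\[
0\le t_j\le1\ \ (j\le k_0),\qquad 0\le t_j\le L^{-1/2}\ \ (k_0<j\le k_1),\qquad 0\le t_j\le L^{-1}\ \ (j>k_1).
\]
Its volume is $cL^{-\nu}$. Each such $d$ lies in $T$ and has norm at most $\delta$, so $\phi^*+d\in P$. The functions $\omega_1$ and $Q$ are sublinear and vanish on $T_1$ and $T_0$, respectively. Hence $\omega_1(d)\le K/L$ and $Q(d)\le KL^{-1/2}$, and \eqref{eq:expand} gives $\Phi-\rho=\Psi\le K/L$ on $\Gamma_L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The set of $\alpha$ in \eqref{eq:alpha0} is closed under increase, since $h\ge0$. It is open, by compactness of the set of unit vectors in $C$. It therefore equals $(\alpha_0,\infty)$.

\emph{Step 1: divergence.} Let $\alpha\le\alpha_0$. Some $d\in C\setminus\{0\}$ has $\alpha h(d)\le v'd$. On the tube $\{td+y:t\ge0,\ \|y\|\le1\}$, the numbers $w_i'\theta$, $i\in A$, are bounded above. Lemma \ref{lem:small} gives $q(\alpha,\theta)\ge c_\alpha\exp\{v'\theta-\alpha h(\theta)\}$ there, for some $c_\alpha>0$. The exponent is bounded below because $h$ is sublinear. The tube has infinite volume, which proves (i).

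From now on $\alpha_0<\infty$. Letting $\alpha\downarrow\alpha_0$ shows that $\alpha_0h(d)\ge v'd$ on $C$, so equality holds on $D$. In Steps 2 and 3, we fix any $\alpha_1\ge\alpha_0+2$, let $\alpha_0<\alpha\le\alpha_1$, and put $\epsilon=\alpha-\alpha_0$. We decompose $\theta=\theta_\parallel+\theta_\perp$ as in Section \ref{sec:rou}.

\emph{Step 2: upper bound for bounded $\alpha$.} Let $h_A(\theta)=\sum_{i\in A}(w_i'\theta)_+$. The function $\alpha_0h(\theta)-v'\theta$ is Lipschitz and nonnegative on $C=\{h_A\le0\}$. By Lemma \ref{lem:hoffman}, it is at least $-Kh_A(\theta)$. For a large enough $M$, we thus have
\[
\omega(\theta):=Mh_A(\theta)+\alpha_0h(\theta)-v'\theta\ge h_A(\theta)\ge0 .
\]
The function $\omega$ is polyhedral with zero set $D$, so Lemma \ref{lem:hoffman} gives $\omega(\theta)\ge c\|\theta_\perp\|$. If $\omega(d)=h(d)=0$, then $d\in C$ and $(\alpha_0+1)h(d)=0=v'd$, which forces $d=0$. By homogeneity,
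\begin{align}
\omega(\theta)+h(\theta)\ge c\|\theta\| . \label{eq:coercive}
\end{align}
As $\epsilon$ is bounded, $\omega+\epsilon h\ge\omega/2+c\epsilon(\omega+h)\ge c(\|\theta_\perp\|+\epsilon\|\theta_\parallel\|)$. Now multiply the upper bounds of Lemma \ref{lem:small}. For $i\in A\setminus B$, bound the minimum by $\alpha(1+\eta_-)$ if $i\in J$, and by $1$ otherwise. Since $w_i'\theta=w_i'\theta_\perp$ for $i\in J$, we obtain
\begin{align}
q(\alpha,\theta)\le K\alpha^N(1+\|\theta_\perp\|)^{|J|}e^{-\omega(\theta)-\epsilon h(\theta)}\le K\alpha^N\exp\left\{-c\left(\|\theta_\perp\|+\epsilon\|\theta_\parallel\|\right)\right\}. \label{eq:env0}
\end{align}
Integration gives $m(\alpha)\le K\alpha^N\epsilon^{-k}$.

\emph{Step 3: lower bound for bounded $\alpha$.} Let $d^*$ be in the relative interior of $D$. For $i\in A\setminus(B\cup J)$, the form $w_i'd$ is nonpositive and not identically zero on $D$, so $w_i'd^*<0$. Choose a ball $O\subset D$ of $\spn D$, centered at $d^*$, on which $w_i'd\le-c$ for all these $i$. If $k=0$, there are no such $i$ and $O=\{0\}$. The set
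\[
S_\epsilon=\{d/\epsilon+y:\ d\in O,\ y\perp D,\ \|y\|\le1\}
\]
has volume $c\epsilon^{-k}$. For $\theta\in S_\epsilon$ we have $w_i'\theta\le\|w_i\|$ for all $i\in A$, so the lower bounds of Lemma \ref{lem:small} apply. For $i\in J$ they give $g_i\ge c\alpha$. For $i\in A\setminus(B\cup J)$ we have $1+(w_i'\theta)_-\ge c/\epsilon\ge c/\alpha$, so $g_i\ge c$. Finally,
\[
v'\theta-\alpha h(\theta)\ge\frac{v'd-\alpha h(d)}{\epsilon}-K=-h(d)-K,
\]
which is bounded below on $O$. Hence $q\ge c\alpha^N$ on $S_\epsilon$, and $m(\alpha)\ge c\alpha^N\epsilon^{-k}$.

\emph{Step 4: large $\alpha$.} Put $L=\ln\alpha$ and $\theta=\phi+(\ln L)e_1$. Then $w_i'\theta=\ln L+w_i'\phi$ and $e^{v'\theta}=L^{v_1}e^{v'\phi}$. Lemma \ref{lem:large} with $M=M_*$ gives
\[
q(\alpha,\theta)\le K\alpha^{-\rho}L^{n_0+v_1}\{1+\Phi(\phi)\}^{n_0}\exp\{v'\phi-L\Psi(\phi)\}.
\]
Since $\Phi\le\Psi+\rho$, we have $(1+\Phi)^{n_0}\le Ke^{\Psi}$. Also $h_A\le\Phi+K$ and $h\le\Delta+K$, so $h_A+h\le\Psi+K$. Together with \eqref{eq:coercive}, this yields a constant $L_0$ such that $v'\phi\le L_0\Psi(\phi)-c\|\phi-\phi^*\|+K$. Because $\Psi\ge0$, for all large $\alpha$ we obtain
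\begin{align}
q(\alpha,\theta)\le K\alpha^{-\rho}L^{n_0+v_1}\exp\left\{-c\|\phi-\phi^*\|-L\Psi(\phi)/2\right\}. \label{eq:env1}
\end{align}
Lemma \ref{lem:laplace}(a) now gives $m(\alpha)\le K\alpha^{-\rho}L^{n_0+v_1-\nu}=K\alpha^{-\rho}L^\kappa$. Conversely, for $\phi\in\Gamma_L\subset P$, the lower bound of Lemma \ref{lem:large} gives
\[
q(\alpha,\theta)\ge cL^{n_0+v_1}e^{-L\Phi(\phi)}\ge c\alpha^{-\rho}L^{n_0+v_1}.
\]
By Lemma \ref{lem:laplace}(b), $m(\alpha)\ge c\alpha^{-\rho}L^\kappa$.

Take $\alpha_1$ so large that Step 4 applies to all $\alpha\ge\alpha_1$. On $[\alpha_0+2,\alpha_1]$ both expressions in (ii) are of order one, so (ii) follows from Steps 2--4. Part (iii) follows from (i), (ii) and Tonelli's theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:power}}]
The measure $\alpha^{-a}\dd\alpha$ vanishes on $(0,\alpha_0]$ only if $\alpha_0=0$. The two integrals in Theorem \ref{thm:main}(iii) then give (a) and (b). If $b>1$, the vector $d=-e_1\in C$ has $v'd>0$, so $\alpha_0>0$. If $b=1$, then $v=0$, and \eqref{eq:alpha0} gives $\alpha_0=0$ when the data overlap and $\alpha_0=\infty$ otherwise. In the first case $D=C$, which has $-e_1$ as an interior point. Thus $k=p$, $J=\emptyset$ and $N=n_1$.
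\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:iid}}]
Here $C=(-\infty,0]$, and on $C$ we have $h(d)=n|d|$ and $v'd=(b-1)|d|$. This gives $\alpha_0$, $k$ and $N$. The value of $\rho$ is \eqref{eq:rho1}, with $\phi^*=-\ln x_{(1)}$. Since $T=[0,\infty)$ and $\dot\Phi(d)>0$ for $d>0$, we have $k_0=k_1=0$ and $\kappa=n-b$. For $b\le1$ this is nonnegative, so Corollary \ref{cor:power} reduces to \eqref{eq:iid}. Multiplying the prior by $\alpha^s\lambda^t$ replaces $(a,b)$ by $(a-s,b-t)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ae}}]
Full rank implies overlap, so $\alpha_0=0$ and $N-k=n-p$. Since the minimum in \eqref{eq:rho} is attained, $\rho=0$ exactly when $(\ln x_i)_i$ lies in the column space of $W$, and such samples form a null set. If $\rho>0$, then $m(\alpha)\le K\alpha^{-\rho/2}$ for $\alpha\ge1$, so \eqref{eq:ae} is sufficient. Conversely, for every sample in $[1,1+\epsilon/(2n)]^n$ the point $\phi=0$ lies in $P$, so $\rho\le\epsilon/2$ and $m(\alpha)\ge c\alpha^{-\epsilon}$ for $\alpha\ge1$. These samples have positive measure, so \eqref{eq:ae} is necessary.

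The measure $\alpha^{-1}\dd\alpha$ clearly satisfies \eqref{eq:ae}. For the joint Jeffreys prior, let $Y\sim\mathrm{GE}(\alpha,1)$ and $Z=\alpha H(Y)$, so that $Z$ is standard exponential. The scores of one observation for $\alpha$ and $\ln\lambda_i$ are distributed as
\[
\frac{1-Z}{\alpha}\qquad\text{and}\qquad S=1-Y+\frac{(\alpha-1)Y}{e^Y-1}.
\]
The information matrix for $(\alpha,\theta)$ thus depends only on $\alpha$, and its diagonal blocks are $n/\alpha^2$ and $E(S^2)W'W$. The inequalities $y/(e^y-1)\le(1+y)e^{-y}\le1$ and $\alpha e^{-Y}\le Z$ give $|S|\le(2+Y)(1+Z)$. Since $\Pr(Y>y)\le\max(1,\alpha)e^{-y}$, the Cauchy--Schwarz inequality yields $E(S^2)\le K\{1+(\ln\alpha)_+\}^2$. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. The Jeffreys density is therefore at most $K\alpha^{-1}\{1+(\ln\alpha)_+\}^p$, and \eqref{eq:ae} holds.
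\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mom}}]
The quantity to be estimated is $m(\alpha)^{-1}\int(1+|\gamma'\theta|^s)\,q(\alpha,\theta)\dd\theta$. For $\alpha\le\alpha_1$ we have
\[
1+|\gamma'\theta|^s\le K\epsilon^{-s_0}\left(1+\|\theta_\perp\|+\epsilon\|\theta_\parallel\|\right)^s ,
\]
and the last factor is absorbed in \eqref{eq:env0} by reducing $c$. This gives the upper bound. The lower bound is trivial if $s_0=0$. Otherwise choose $d^*$ and $O$ in Step 3 so that $|\gamma'd|\ge c$ on $O$. Then $1+|\gamma'\theta|^s\ge c\epsilon^{-s}$ on $S_\epsilon$, and $S_\epsilon$ has conditional posterior probability at least $c$.

For $\alpha\ge\alpha_1$ we have $\gamma'\theta=\gamma_1\ln L+\gamma'\phi$, so $1+|\gamma'\theta|^s\le K\{\ln(1+L)\}^{s_1}(1+\|\phi-\phi^*\|)^s$. The last factor is absorbed in \eqref{eq:env1}. Conversely, $1+|\gamma'\theta|^s\ge c\{\ln(1+L)\}^{s_1}$ on the event $\phi\in\Gamma_L$, which has conditional posterior probability at least $c$.

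If $b=1$ and $\gamma\ne0$, then $k=p$ and $s_0=s$. The moment integral near zero is of order $\int_0^1\alpha^{n_1-p-a-s}\dd\alpha$. At infinity, the iterated logarithm does not affect convergence in either case of Corollary \ref{cor:power}(b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rou}}]
The Jacobian of $\xi\mapsto(\alpha,\theta)$ is $\alpha\min(1,\alpha)^{-k}$, which gives the formula for $\tilde\pi$. For $\alpha\le\alpha_1$, \eqref{eq:env0} with $\epsilon=\alpha$ gives
\[
\tilde\pi(\xi)\le K\alpha^{N-k+1-a}e^{-c\|\zeta\|}.
\]
For $\alpha\ge\alpha_1$ we have $\zeta=\theta$ and $\|\phi-\phi^*\|\ge\|\zeta\|-\ln L-K$, so \eqref{eq:env1} gives
\[
\tilde\pi(\xi)\le K\alpha^{1-a-\rho}(\ln\alpha)^{n_0+v_1+c}\,e^{-c\|\zeta\|}.
\]
Since $N-k+1-a>0$ and $1-a-\rho<0$, these bounds imply $\tilde\pi(\xi)\le Ke^{-c(|\ln\alpha|+\|\zeta\|)}$. Every point of \eqref{eq:region} satisfies $U\le\tilde\pi(\xi)^{1/(rj+1)}$ and $\|V\|\le\|\xi\|\,\tilde\pi(\xi)^{r/(rj+1)}$ with $\xi=V/U^r$, so the region is bounded.
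\end{proof}

\end{document}
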